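# The projective structure of non-linear least square problems with finite curvature and rank at least two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size × curvature theory of non-linear least square (NLLS) problems applies to mappings $\varphi$ which send the segments of a convex parameter set $C$ to curves of bounded curvature. We ask what these mappings look like. Suppose that $C$ is bounded, that $\varphi$ is a Hilbert-valued $C^2$ mapping with bounded derivatives, and that $\varphi'$ has rank at least two at one point. We prove that $\varphi$ is then a linear-fractional mapping followed by a mapping which changes the lengths of segments by a bounded factor. The latter differs from the identity, in Lipschitz norm, by at most a constant times the size × curvature product. The constants depend on two scale-free geometrical numbers, and not on the dimension. It follows that the rank and the degree of ill-posedness of $\varphi'$ are constant over $C$, and that the tangential cone condition holds locally. Finally, the estimation of an undiscretized diffusion coefficient in two or more space dimensions is shown to have unbounded curvature, for every regular pointwise parametrization and every bounded linear observation, unless $\varphi'$ has rank at most one everywhere.

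**Résumé**

Soit $\varphi$ une application $C^2$ à dérivées bornées, d'un convexe borné dans un espace de Hilbert, de rang au moins deux en un point. Si les images des segments sont de courbure bornée, $\varphi$ est la composée d'une application homographique et d'une application qui ne modifie la longueur des segments que dans un rapport borné. Nous en tirons des conséquences pour les moindres carrés non linéaires et pour l'estimation d'un coefficient de diffusion.

**Key words:** Non-linear least squares, finite curvature, projective mappings, inverse problems.

**Contents**

1. Introduction
2. The least square problem and its projective models
3. Paths, triangles and their geometrical attributes
4. Structure of finite curvature problems
5. Curvature of the diffusion coefficient problem

## 1 Introduction

Chavent [1] [2] obtains the well-posedness of an NLLS problem, and the absence of parasitic local minima, from the geometry of the paths $\varphi([x,y])$. All his conditions require the smallest radius of curvature $R$ of these paths to be positive. He suggests in [1] that this usually fails for infinite dimensional parameters, on the evidence of a 1-D diffusion problem whose state has a stationary point. Later work has verified the condition on examples and developed its consequences for the minimization problem [3] [4] [5]. We ask the converse question: *what does $R>0$ impose on $\varphi$?*

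The condition looks weak, since it concerns one path at a time and ignores the speed along it. We show that it is rigid as soon as $C$ is bounded and $\varphi'$ has rank at least two somewhere. For any $x_0\in C$, the mapping $\varphi$ then factors, with bounded distortion of the lengths of segments, through

$$x\mapsto \frac{\varphi'(x_0)(x-x_0)}{1+\ell(x-x_0)}$$

for a suitable linear form $\ell$ (Theorem 4.1 and Corollary 4.1). Thus one linear operator carries all the ill-posedness of the linearized problems.

Two special cases are close to known results. For $R=\infty$ the theorem is a smooth form of the fundamental theorem of projective geometry; see [6] for that theorem and [7] for geodesic-preserving submersions. These works need lines or geodesics to be preserved exactly. We allow any finite curvature, and obtain a dimension-free stability estimate of optimal order.

In [4] [5], finite curvature is expressed by the stronger inequality $\|A\|\le\|V\|^2/R$ between the acceleration and the velocity of a path. Our conclusion, with $\ell=0$, then follows directly from polarization and Gronwall's lemma. With the geometrical curvature of [1] the tangential acceleration is free, and $\ell$ cannot be dropped. We know of no earlier structure theorem in this case.

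## 2 The least square problem and its projective models

All spaces are real. We suppose that

$$\begin{cases}E\text{ is a Banach space and }F\text{ a Hilbert space},\\ C\subset E\text{ is bounded and convex, and }C-C\text{ spans a dense subspace of }E,\\ \varphi\text{ is }C^2\text{ near }C\text{, with values in }F,\text{ and }\|\varphi'\|\le\alpha,\ \|\varphi''\|\le\beta\text{ on }C.\end{cases}\tag{2.1}$$

The density hypothesis can always be met by translating $C$ and reducing $E$. The set $C$ may have empty interior. For data $z\in F$, the NLLS problem is

$$\text{minimize }\|\varphi(x)-z\|^2\text{ over }C.\tag{2.2}$$

A **projective model** of $\varphi$ at $x_0\in C$ is a mapping

$$P(x)=\varphi(x_0)+\frac{\varphi'(x_0)(x-x_0)}{m(x)},\qquad m(x)=1+\ell(x-x_0),\tag{2.3}$$

where $\ell$ is a continuous linear form and $\inf_Cm>0$. Such changes of variable are known in optimization as collinear scalings [8]. One has

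$$P'(x)=\frac{\varphi'(x_0)T_x}{m(x)},\qquad T_xh=h-\frac{\ell(h)}{m(x)}(x-x_0),\qquad T_x^{-1}h=h+\ell(h)(x-x_0).\tag{2.4}$$

With $x_t=(1-t)x+ty$, one has also

$$P(x_t)=(1-s)P(x)+sP(y),\qquad s=t\,m(y)/m(x_t).\tag{2.5}$$

Hence $P$ maps $[x,y]$ monotonically onto $[P(x),P(y)]$, and $P(C)$ is convex.

## 3 Paths, triangles and their geometrical attributes

For $x,y\in C$, the velocity, acceleration and length of the path $t\mapsto\varphi(x_t)$ are

$$V=\varphi'(x_t)(y-x),\qquad A=\varphi''(x_t)(y-x,y-x),\qquad\delta(x,y)=\int_0^1\|V\|\,dt.\tag{3.1}$$

We use the exterior product of $F$, for which $\|u\wedge w\|^2=\|u\|^2\|w\|^2-\langle u,w\rangle^2$. Where $V\neq0$, the path has the unit tangent $v=V/\|V\|$ and the **radius of curvature**

$$\rho=\|V\|^3/\|V\wedge A\|.\tag{3.2}$$

Taking bounds over all points of all paths, we set

$$R=\inf\rho,\qquad\kappa=1/R,\qquad\Lambda=\sup\|V\|,\qquad\Theta=\kappa\Lambda.\tag{3.3}$$

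The problem has **finite curvature** if $R>0$. The size × curvature product $\Theta$ is then finite, and it bounds the total turning of $v$ along any path where $V$ does not vanish.

We need one two-dimensional attribute. For a triangle $abc$ in $C$ and one of its vertices $p$, let

$$S_p=\|\varphi'(p)(b-a)\wedge\varphi'(p)(c-a)\|.\tag{3.4}$$

The **thickness** of the triangle is $\min(S_a,S_b,S_c)/\Lambda^2$. We denote by $\tau$ the supremum of all thicknesses, with $\tau=0$ if $\Lambda=0$.

Let $U$ be the relatively open subset of $C$ where $\varphi'$ has rank at least two. If $a\in U$, there are $b,c\in C$ with $S_a>0$. Shrinking this triangle towards $a$ gives a triangle of positive thickness contained in $U$. Thus **$\tau>0$ if and only if $\varphi'$ has rank at least two somewhere.**

**Lemma 3.1** *Let (2.1) hold and $R>0$. For all $x\in C$ and $h,k\in E$, the derivatives at $x$ satisfy*

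$$\|\varphi'k\wedge\varphi''(h,h)+2\,\varphi'h\wedge\varphi''(h,k)\|\le3\kappa\|\varphi'h\|^2\|\varphi'k\|.\tag{3.5}$$

*If $\|\varphi'k\|\ge\sigma\|k\|$ on some two-dimensional subspace of $E$, with $\sigma>0$, then*

$$\|\varphi''(h,h)\|\le(2\beta/\sigma+3\kappa\alpha)\,\|h\|\,\|\varphi'h\|\qquad\forall h\in E.\tag{3.6}$$

*Proof:* Put $W(h)=\varphi'h\wedge\varphi''(h,h)$. We first check that $\|W(h)\|\le\kappa\|\varphi'h\|^3$ for all $h$. As $C-C$ is convex and symmetric, any $h$ in its span is a multiple of some $y-z$ with $y,z\in C$. Apply (3.2) to the segment from $x+t(z-x)$ to $x+t(y-x)$, divide by $t^3$, and let $t\to0$. The general case follows by density.

Kellogg's inequality [9] states that a real cubic form $p$ on a Euclidean space with $|p(h)|\le\kappa|h|^3$ satisfies $|p'(h)k|\le3\kappa|h|^2|k|$. Apply it on the span of $h$ and $k$ to $p=\langle W,\zeta\rangle$, where $\|\zeta\|=1$. Use the norm $|\cdot|^2=\|\varphi'\cdot\|^2+\varepsilon|\cdot|_0^2$, where $|\cdot|_0$ is any Euclidean norm. Letting $\varepsilon\to0$ gives (3.5).

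For (3.6), choose a unit vector $k$ of the given subspace with $\varphi'k\perp\varphi''(h,h)$, and divide (3.5) by $\|\varphi'k\|$. □

Call a pair $(x,y)$ **regular** if $V$ does not vanish on $[0,1]$. If $[x,y]\subset U$, then (3.6) and compactness give $\|V'\|\le c\|V\|$ along the segment. Such a pair is therefore regular as soon as $V(0)\ne0$.

We now pass to homogeneous coordinates. In $\bar E=E\times\mathbb R$, points of $C$ are given the last coordinate $1$, and directions $h\in E$ the last coordinate $0$. For $x\in C$, define the linear mapping $L_x:\bar E\to F$ by

$$L_x=\varphi'(x)\text{ on }E,\qquad L_xx=0,\tag{3.7}$$

so that $L_xy=\varphi'(x)(y-x)$ for $y\in C$. We set

$$q_x(k)=\|L_xk\|,\qquad q_x(k|y)=\min_{s\in\mathbb R}q_x(k+sy),\qquad\mu_{xy}=\big(q_x(y)/q_y(x)\big)^{1/2},\tag{3.8}$$

the last number being defined for regular pairs. In a triangle $xyz$ one has $S_x=q_x(y)\,q_x(z|y)$.

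The next lemma says that, along a path, all transversal sensitivities vary like the square root of the speed.

**Lemma 3.2** *Let (2.1) hold, $R>0$, and let $(x,y)$ be regular. For all $k\in\bar E$,*

$$e^{-3\Theta}q_x(k|y)\le\mu_{xy}\,q_y(k|x)\le e^{3\Theta}q_x(k|y),\tag{3.9}$$

$$\|v(0)\wedge(L_x-\mu_{xy}L_y)k\|\le(e^{3\Theta}-1)\,q_x(k)+\Theta\,\mu_{xy}\,q_y(k).\tag{3.10}$$

*In any triangle $xyz$,*

$$e^{-3\Theta}S_x\le\mu_{xy}^3S_y\le e^{3\Theta}S_x.\tag{3.11}$$

*Proof:* Let $h=y-x$, $Y=L_{x_t}k$ and $Z=\|V\|^{-3/2}\,V\wedge Y$. The function $Z$ is unchanged when multiples of $x$ and $h$ are added to $k$. So we may suppose that $k\in E$, and that $Y\perp V$ at one given value of $t$. Then $Y'=\varphi''(x_t)(h,k)$. With $A^\perp=A-\langle A,v\rangle v$, differentiation gives

$$\|V\|^{3/2}Z'=\tfrac32A^\perp\wedge Y+\tfrac12\,(Y\wedge A+2V\wedge Y').$$

By $\|A^\perp\|\le\kappa\|V\|^2$ and (3.5), the right-hand side has norm at most $3\kappa\|V\|^2\|Y\|$. Hence $\|Z'\|\le3\kappa\|V\|\,\|Z\|$ for every $t$. Gronwall's lemma yields

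$$e^{-3\Theta}\|Z(0)\|\le\|Z(1)\|\le e^{3\Theta}\|Z(0)\|,\qquad\|Z(1)-Z(0)\|\le(e^{3\Theta}-1)\|Z(0)\|.$$

Now $q_x(y)^{1/2}Z(0)=v(0)\wedge L_xk$ and $q_x(y)^{1/2}Z(1)=\mu_{xy}\,v(1)\wedge L_yk$. This gives (3.9), and also (3.10) since $\|v(1)-v(0)\|\le\Theta$. Finally, (3.11) is (3.9) for $k=z$, multiplied by $q_x(y)$. □

For a mapping of the plane with $R=\infty$, the conserved quantity $\|Z\|$ is a power of the classical first integral of two metrics with the same geodesics; see [10].

## 4 Structure of finite curvature problems

**Theorem 4.1** *(Projective structure) For every $\tau_0>0$ and $\Theta_0<\infty$ there is a constant $K=K(\tau_0,\Theta_0)$ with the following property. Let (2.1) hold and $x_0\in C$.*

*If:*

$$R>0,\qquad\Theta\le\Theta_0,\qquad\tau\ge\tau_0,\tag{4.1}$$

*then $\varphi$ has a projective model $P$ at $x_0$, with $K^{-1}\le m\le K$ on $C$, such that for all $x\in C$ and $h\in E$:*

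$$K^{-1}\|P'(x)h\|\le\|\varphi'(x)h\|\le K\|P'(x)h\|,\tag{4.2}$$

$$\|\varphi'(x)h-P'(x)h\|\le K\,\Theta\,\|P'(x)h\|.\tag{4.3}$$

No smallness is required. Under (2.1), every finite curvature problem whose derivative has rank at least two at one point satisfies (4.1) for some $\tau_0$ and $\Theta_0$.

*Proof:* Scale $\varphi$ so that $\Lambda=1$. Then $q_x(y)\le1$ for $x,y\in C$. We write $\lesssim$ and $\approx$ for inequalities up to constants depending only on $\tau_0$ and $\Theta_0$, and we call a triangle *thick* if its thickness is $\gtrsim1$.

**Step 1: estimates in one triangle.** Let $xyz\subset U$ be thick. Since $S_x=q_x(y)q_x(z|y)$ and both factors are at most $1$, both are $\approx1$. The same holds for every ordering of the vertices. Hence the sides are regular, and (3.9) gives

$$q_x(y)\approx\mu_{xy}\approx1,\qquad q_x(k|y)\approx q_y(k|x).\tag{4.4}$$

The sine of the angle between two lines satisfies the triangle inequality, so

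$$q_x(k)\,\sin\angle(L_xy,L_xz)\le q_x(k|y)+q_x(k|z).$$

This sine is at least $S_x$. Therefore

$$q_x(k)\lesssim q_x(k|y)+q_x(k|z)\lesssim q_y(k)+q_z(k).\tag{4.5}$$

Choose $s$ with $q_y(k+sx)=q_y(k|x)$, which is $\lesssim q_x(k)$ by (4.4). Applying (4.5) at the vertex $z$ to $k+sx$, we obtain

$$\inf_s\,\{q_y(k+sx)+q_z(k+sx)\}\lesssim q_x(k).\tag{4.6}$$

**Step 2: thickness propagates.** Let $C'$ be a convex subset of $U$ containing a thick triangle $abc$. Define a Hilbert seminorm on $\bar E$ by

$$N(k)^2=q_a(k)^2+q_b(k)^2+q_c(k)^2.\tag{4.7}$$

We claim that *every $x\in C'$ satisfies $N(x)\approx1$ and forms a thick triangle with two of the points $a,b,c$.*

Suppose first that $n=N(x)>0$. After relabelling, $q_a(x)\ge n/\sqrt3$. By (4.5), exchanging $b$ and $c$ if necessary, $q_a(x|b)\gtrsim n$. By (4.4), $q_b(x|a)\gtrsim n$. So in the triangle $abx$,

$$q_a(x)\approx q_b(x)\approx S_a\approx S_b\approx n.$$

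In particular $(a,x)$ and $(b,x)$ are regular, and (3.11) gives

$$S_x\approx n^{-1/2}q_x(a)^{3/2},\qquad S_x\approx n^{-1/2}q_x(b)^{3/2}.$$

Thus $q_x(a)\approx q_x(b)$. But $S_x\le q_x(a)q_x(b)$, which forces $n\,q_x(a)\gtrsim1$. As $n\le\sqrt3$ and $q_x(a)\le1$, we conclude that $n\approx q_x(a)\approx S_x\approx1$.

The continuous function $N$ therefore omits an interval $(0,n_0)$ on the connected set $C'$. Since $N(a)>0$, the case $N(x)=0$ does not occur.

**Step 3: $U=C$.** Take a triangle $abc\subset U$ of positive thickness; in this step only, constants may depend on it. For $y\in C$ and $0\le s\le1$, let $C_s$ be the convex hull of $a,b,c$ and $a+s(y-a)$. These compact sets increase continuously with $s$. So $\{s:C_s\subset U\}$ is an interval containing $0$ and open in $[0,1]$. For $s$ in this interval, Step 2 gives

$$\|L_xa\wedge L_xb\|+\|L_xb\wedge L_xc\|+\|L_xc\wedge L_xa\|\ge c_0>0\qquad\forall x\in C_s,$$

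with $c_0$ independent of $s$. This inequality passes to limits and implies $x\in U$. The interval is thus closed, and $y\in U$.

**Step 4: proof of (4.2).** Fix a triangle $abc$ of thickness at least $\tau_0/2$, and apply Step 2 with $C'=C$. We first show that

$$q_x(k)\approx\inf_sN(k+sx)\qquad\forall x\in C,\ k\in\bar E.\tag{4.8}$$

Say that $abx$ is thick. Then $q_x(k)=q_x(k+sx)\lesssim N(k+sx)$ by (4.5). Conversely, (4.6) provides an $s$ for which $q_a(k+sx)$ and $q_b(k+sx)$ are $\lesssim q_x(k)$. Then (4.5), in the triangle $abc$, bounds $q_c(k+sx)$.

Call a linear form $m$ on $\bar E$ *admissible* if

$$|m(k)|\lesssim N(k)\text{ on }\bar E,\qquad m(x)\gtrsim1\text{ on }C.\tag{4.9}$$

Such forms exist. Indeed, let $Qk=(L_ak,L_bk,L_ck)\in F^3$, and let $w$ be the point of least norm in the closure of the convex set $Q(C)$. Step 2 gives $\|w\|\approx1$, and $m(k)=\langle Qk,w\rangle$ satisfies $m\ge\|w\|^2$ on $C$.

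Let $m$ be any admissible form. It is continuous and $\approx1$ on $C$, and we normalize it by $m(x_0)=1$. The projection

$$\pi_xk=k-\frac{m(k)}{m(x)}\,x$$

onto $\ker m$ annihilates $x$, and it is uniformly bounded for $N$. So (4.8) becomes $q_x(k)\approx N(\pi_xk)$. At $x_0$, this shows that $q_{x_0}\approx N$ on $\ker m$. The model (2.3) with denominator $m$ satisfies $P'(x)h=L_{x_0}\pi_xh/m(x)$. Hence

$$\|P'(x)h\|\approx N(\pi_xh)\approx\|\varphi'(x)h\|,\tag{4.10}$$

which is (4.2).

**Step 5: proof of (4.3).** If $\Theta$ exceeds a threshold depending only on $\tau_0$ and $\Theta_0$, then (4.3) follows from (4.2). So we suppose $\Theta$ small, and we choose $m$ more carefully. We write $O(\Theta)$ for a number or vector of norm $\lesssim\Theta$, or for a linear mapping on $\bar E$ whose value at $k$ has norm $\lesssim\Theta N(k)$.

Consider the triangle $abc$ and the thick triangles given by Step 2. For an oriented side $(x,y)$ of one of them, put

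$$w_{xy}=\frac{L_xy}{\mu_{xy}}=\sqrt{q_x(y)q_y(x)}\;v(0),\qquad m_{xy}(k)=\frac{\langle(L_x-\mu_{xy}L_y)k,\,w_{xy}\rangle}{\|w_{xy}\|^2}.$$

Then $\|w_{xy}\|\approx1$ and $w_{yx}=-w_{xy}+O(\Theta)$. By (4.8) we have $q_x,q_y\lesssim N$, so $|m_{xy}|\lesssim N$. Estimate (3.10) gives

$$(L_x-\mu_{xy}L_y)k=m_{xy}(k)\,w_{xy}+O(\Theta)N(k).\tag{4.11}$$

The definitions and $w_{yx}=\mu_{xy}L_yx$ give

$$m_{xy}(x)=1+O(\Theta),\qquad m_{xy}(y)=\mu_{xy},\qquad\mu_{xy}\,m_{yx}=m_{xy}+O(\Theta).\tag{4.12}$$

Let $xyz$ be one of our triangles. By (3.11), $\mu_{xy}\mu_{yz}=\mu_{xz}+O(\Theta)$. Combining (4.11) for the three sides, we find

$$m_{xz}(k)w_{xz}-m_{xy}(k)w_{xy}=\mu_{xy}m_{yz}(k)w_{yz}+O(\Theta)N(k).$$

For $k=x$ this reads

$$w_{xz}-w_{xy}=\mu_{xy}m_{yz}(x)w_{yz}+O(\Theta).$$

The exterior product of these two relations is

$$\big(m_{xz}(k)-m_{xy}(k)\big)\,w_{xz}\wedge w_{xy}=O(\Theta)N(k).$$

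Since $\|w_{xz}\wedge w_{xy}\|\approx S_x\approx1$, we get

$$m_{xz}=m_{xy}+O(\Theta).\tag{4.13}$$

Now take $m=m_{ab}$, and consider the following property of an oriented side $(x,y)$:

$$m(x)\approx1\quad\text{and}\quad m=m(x)\,m_{xy}+O(\Theta).\tag{4.14}$$

It holds for $(a,b)$. Suppose it holds for $(x,y)$. Then $m(y)=m(x)\mu_{xy}+O(\Theta)$, so for small $\Theta$ it holds for $(y,x)$ by (4.12). It holds for $(x,z)$ by (4.13). Each of our triangles shares a side with $abc$, so a bounded number of these moves gives (4.14) for all their sides. Every point of $C$ is one of their vertices. Hence $m$ is admissible, and Step 4 applies to it.

For $k\in\ker m$, (4.14) gives $m_{xy}(k)=O(\Theta)N(k)$. Then (4.11) gives

$$m(x)L_xk-m(y)L_yk=O(\Theta)N(k).$$

Any $x\in C$ is joined to $x_0$ by at most three sides, so this relation holds with $y=x_0$ too. Normalize $m(x_0)=1$ and take $k=\pi_xh$. We obtain $\varphi'(x)h-P'(x)h=O(\Theta)N(\pi_xh)$, and (4.10) concludes the proof. □

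In the next three corollaries the hypotheses of Theorem 4.1 hold, and $P$ is the model it provides.

**Corollary 4.1** *(Factorization) For all $x,y\in C$,*

$$K^{-1}\|P(x)-P(y)\|\le\delta(x,y)\le K\|P(x)-P(y)\|.\tag{4.15}$$

*One has $\varphi=\psi\circ P$ for a mapping $\psi$ defined on the convex set $P(C)\subset F$, and:*

*i) $\psi$ generates the same paths as $\varphi$, and multiplies the length of each segment by a factor between $K^{-1}$ and $K$;*

*ii) $\psi-\mathrm{id}$ is Lipschitz with constant $K\Theta$;*

*iii) if $\Theta<\pi$, then $\psi$ is a bi-Lipschitz homeomorphism of $P(C)$ onto $\varphi(C)$.*

*Proof:* By (2.5), $\int_0^1\|P'(x_t)(y-x)\|\,dt=\|P(y)-P(x)\|$. Integrating (4.2) gives (4.15). Thus $P(x)=P(y)$ implies $\varphi(x)=\varphi(y)$, which defines $\psi$, and i) follows. Integrating (4.3) gives ii). Projecting a non-constant path on its tangent at half length gives $\|\varphi(x)-\varphi(y)\|\ge\cos(\Theta/2)\,\delta(x,y)$, whence iii). □

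The stability estimate of [1, Theorem 4.1] for the solutions of (2.2) is expressed in the pseudo-distance $\delta$. By (4.15), it is equivalent to Lipschitz stability of $P(\hat x)$ in the norm of $F$, where $\hat x$ is the minimizer. This identifies the part of the parameter which that theory recovers.

**Corollary 4.2** *(One linearization suffices) The rank of $\varphi'$ is constant on $C$. If $\varphi'(x)$ is injective, bounded below, of closed range or compact at one point, it is so at every point, and a lower bound is uniform on $C$. If $E$ is a Hilbert space and $\varphi'(x_0)$ is compact, the singular values satisfy*

$$c^{-1}\sigma_n(\varphi'(x_0))\le\sigma_n(\varphi'(x))\le c\,\sigma_n(\varphi'(x_0)),$$

*with $c$ independent of $n$ and $x$.*

*Proof:* By (2.4) and (4.2), $\varphi'(x)=G_x\varphi'(x_0)T_x$, where $G_x$ is an isomorphism between the closures of the two ranges. The operators $G_x^{\pm1}$ and $T_x^{\pm1}$ are uniformly bounded on $C$. □

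**Corollary 4.3** *(Control of the tangential acceleration) There is $\gamma>0$ such that*

$$\|\varphi''(x)(h,h)\|\le\gamma\|h\|\,\|\varphi'(x)h\|\qquad\forall x\in C,\ h\in E.\tag{4.16}$$

*If $x,y\in C$ and $\gamma\|y-x\|\le1/2$, then*

$$\|\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\|\le\gamma\|y-x\|\,\|\varphi(y)-\varphi(x)\|.\tag{4.17}$$

*Proof:* Choose a plane on which $\varphi'(x_0)$ is injective. Its images under $T_x^{-1}$ allow us to use (3.6) with the same $\sigma$ for all $x$, which gives (4.16).

With $r=\gamma\|y-x\|\le1/2$, Gronwall's lemma gives $\|V(t)-V(0)\|\le(e^{rt}-1)\|V(0)\|$. The left-hand side of (4.17) is thus at most $0.6\,r\|V(0)\|$. It follows that $\|\varphi(y)-\varphi(x)\|\ge0.7\|V(0)\|$, and (4.17) results. □

Inequality (4.17) gives locally the tangential cone condition used for the Landweber iteration [11].

The following examples show what cannot be improved.

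*Example 1: the denominator is needed.* Let $C=\{b\in L^\infty(0,1):1\le b\le2\}$, $F=L^2(0,1)$ and $\varphi(b)=b/\int b$. Then $R=\infty$. The kernel $\mathbb Rb$ of $\varphi'(b)$ varies with $b$, so (4.2) is impossible with $m=1$. Here $A=-2(\int h/\int b)V$, and no inequality $\|A\|\le c\|V\|^2$ holds.

*Example 2: the order of (4.3) is optimal.* Let $\varphi(x,y)=(x,y,\varepsilon x^2)$ on $[-1,1]^2$. As $\varepsilon\to0$, $\Theta=O(\varepsilon)$ and $\tau$ stays bounded below. Every projective model at the origin has its values in the horizontal plane. The left-hand side of (4.3) is therefore at least $2\varepsilon$ at the point $(1,0)$, for $h=(1,0)$.

*Example 3: thickness is needed.* Let $f$ be smooth with $f'=g^2$ and $g>0$, and let $\varphi(x,y)=(f(x),\varepsilon yg(x))$ on $[0,1]^2$. The non-vertical paths are graphs with second derivative $-\varepsilon y(1/g)''/g^2$, so $\Theta\to0$ as $\varepsilon\to0$. Take $x_0=(0,0)$. Since $m$ is monotone along $y=0$, (4.2) implies $f'(1/2)\le K^2\max\{f'(0),f'(1)\}$. As $f$ is arbitrary, $K$ must depend on $\tau_0$. For $\tau=0$ the theorem fails: $x\mapsto x^3$ on $[-1,1]$ has $R=\infty$ and non-constant rank.

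*Example 4: (4.16) does not imply finite curvature.* On a ball of $\mathbb R^3$, let $\varphi(x,y,z)=(x+iy)/(1+iz)\in\mathbb C$. This mapping has rank two and satisfies (4.16) with $\gamma=2$. Its level sets lie on pairwise skew lines. If $R$ were positive, (2.4) and (4.2) would make each of these lines coplanar with the one through $x_0$. Hence $R=0$.

We end this section with some comments on the scope of these results.

Theorem 4.1 reduces finite curvature problems of rank at least two to mappings $\psi$ which neither shrink nor stretch segments much. In the other direction, if $\|\psi'w\|\ge\alpha_m\|w\|$ and $\|\psi''\|\le\beta_1$ on $P(C)$, then $\psi\circ P$ has $R\ge\alpha_m^2/\beta_1$, as in [1, Corollary 4.2]. We do not claim that the mapping $\psi$ of Corollary 4.1 has a bounded second derivative, and we have not optimized $K$.

When $E$ is finite dimensional, the theorem gives a necessary test which avoids any computation along segments. If the sensitivity matrix has different ranks at two points of $C$, and one of these ranks is at least two, then $R=0$.

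When $E$ is an infinite dimensional Hilbert space and $\dim F\ge2$, it gives one precise form of the genericity expected in [1]. Consider the mappings satisfying (2.1) with $\varphi'(x_0)$ compact, under the $C^2$ norm on $C$, and fix an orthonormal sequence $(h_n)$. By (4.16), those with $R>0$ and $\tau>0$ lie in the closed subspace defined by $\varphi''(x_0)(h_n,h_n)\to0$. This subspace is proper, as it does not contain $x\mapsto\|x\|^2z$ for $z\ne0$. The mappings with $\tau=0$ form a closed set with empty interior, as one sees by adding a small linear mapping of rank two. So $R=0$ on an open dense set.

## 5 Curvature of the diffusion coefficient problem

We turn to the model problem discussed in [1], the estimation of $a$ in $-\operatorname{div}(a\nabla u)=f$. One may try to obtain $R>0$ by changing the observation, by adding experiments, or by using another unknown $b$ with $a=\theta(b)$. We allow all three. Suppose that

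$$\begin{cases}\Omega\subset\mathbb R^d\text{ is open and bounded},\\ \mathcal G\subset L^2(\Omega)^d\text{ is a closed space of gradients containing }\nabla C_c^\infty(\Omega),\\ \theta\text{ is }C^2\text{ near a compact interval }I,\text{ with }\theta>0\text{ and }\theta'\ne0\text{ on }I,\\ C\subset L^\infty(\Omega;I)\text{ is convex, and the span of }C-C\text{ contains }C_c^\infty(\Omega).\end{cases}\tag{5.1}$$

The choice of $\mathcal G$ covers Dirichlet, Neumann and mixed conditions. The last line allows bounds on finitely many derivatives of $b$, but excludes discretized coefficients.

For a finite or countable family of experiments, the fields $e_j=\nabla u_j$ are defined by

$$e_j-g_j\in\mathcal G,\qquad\theta(b)e_j-s_j\in\mathcal G^\perp.\tag{5.2}$$

Here $(g_j)$ and $(s_j)$ represent the boundary data and the sources, and belong to $\mathcal H=\ell^2(L^2(\Omega)^d)$. The Lax–Milgram lemma gives a unique $e=(e_j)\in\mathcal H$, and we set

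$$\varphi(b)=\mathcal O\,e(b),\qquad\mathcal O:\mathcal H\to F\text{ linear and bounded}.\tag{5.3}$$

After a translation, (2.1) holds with $E$ the closed span of $C-C$ in $L^\infty(\Omega)$.

**Theorem 5.1** *(Infinite curvature) Let (5.1)–(5.3) hold, and let $\varphi'$ have rank at least two at some point of $C$.*

*i) If $d\ge2$, then $R=0$.*

*ii) If $d=1$ and $R>0$, then $(1/\theta)''(b)=0$ for every constant $b\in C$. In particular, $1/\theta$ is affine if $C$ contains all the constants of $I$.*

*Proof:* Suppose $R>0$. By Corollary 4.2, $\varphi'(b)$ has rank at least two for every $b\in C$.

Fix $b\in C$, and write $\theta,\theta',\theta''$ for $\theta(b),\theta'(b),\theta''(b)$. Define a bounded operator $S$ on $\mathcal H$, componentwise, by $Sw\in\mathcal G$ and $\theta Sw-w\in\mathcal G^\perp$. Put $T=\mathcal OS$. The derivatives of $S$ and $e$ in the direction $h$ are $-S\theta'hS$ and $-S(\theta'he)$. Hence

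$$\varphi'h=-T(\theta'he),\qquad\varphi''(h,h)=2T\big(\theta'hS(\theta'he)\big)-T(\theta''h^2e).\tag{5.4}$$

**Step 1: oscillating directions.** We use the laminate calculation of small amplitude homogenization [12]. For a unit vector $\xi$, let $\Xi=\xi\xi^T$ and $c_n(x)=\sqrt2\cos(n\xi\cdot x)$. Then $c_n\to0$ and $c_n^2\to1$ weakly-$*$, and

$$S(c_nw)-c_n\theta^{-1}\Xi w\to0\quad\text{in }\mathcal H,\qquad\forall w\in\mathcal H.\tag{5.5}$$

To check (5.5), take first $w\in C_c^\infty(\Omega)^d$ and put $r_n=\sqrt2\,n^{-1}\sin(n\xi\cdot x)$. Up to $O(1/n)$, the field $c_n\Xi w$ equals $\nabla(r_n\,\xi\cdot w)$. Likewise, $c_n(w-\Xi w)$ equals the compactly supported divergence-free field with components $\sum_l\partial_l\big(r_n(w_i\xi_l-\xi_iw_l)\big)$. So the distances of these two fields to $\mathcal G$ and $\mathcal G^\perp$ respectively tend to zero. By density this holds for all $w\in\mathcal H$, and in particular for $w/\theta$. Since $S=0$ on $\mathcal G^\perp$ and $S(\theta z)=z$ for $z\in\mathcal G$, (5.5) follows.

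Take $h_n=\chi c_n$ with $\chi\in C_c^\infty(\Omega)$. By (5.4) and (5.5), we have the weak limits

$$V_n=\varphi'h_n\rightharpoonup0,\qquad\varphi''(h_n,h_n)\rightharpoonup\bar A=T(\chi^2M_\xi e),\qquad M_\xi=\frac{2\theta'^2}{\theta}\,\Xi-\theta''\,\mathrm{Id}.$$

Choose $k$ with $Y=\varphi'k$ non-zero and orthogonal to $\bar A$. In (3.5) with $h=h_n$, take the scalar product with $Y\wedge\bar A$. The term containing $V_n\wedge\varphi''(h_n,k)$ tends to zero, because $V_n\rightharpoonup0$ and the other factor is bounded. Therefore

$$\|T(\chi^2M_\xi e)\|\le3\kappa\limsup_n\|V_n\|^2.\tag{5.6}$$

**Step 2: self-improvement of (5.6).** Let $d\nu=\sum_j|e_j|^2dx$, a finite measure without atoms. By (5.4), $\|V_n\|^2\le c\int\chi^2d\nu$. Let $\chi$ tend boundedly and almost everywhere to the indicator function of a measurable set $B$. Then (5.6) gives $\|T(1_BM_\xi e)\|\le c\,\nu(B)$. Using simple functions, we get

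$$\|T(fM_\xi e)\|\le c\int|f|\,d\nu\qquad\forall f\in L^\infty(\Omega).\tag{5.7}$$

If $d\ge2$, choose a unit vector $\eta\perp\xi$ and put

$$D=\xi\xi^T-\eta\eta^T=\frac{\theta}{2\theta'^2}(M_\xi-M_\eta).$$

If $d=1$, suppose that ii) fails. Take for $b$ a constant at which $M_\xi=\theta^2(1/\theta)''$ is non-zero, and put $D=1$.

In both cases, (5.7) holds with $D$ in place of $M_\xi$, and $\Xi D=D\Xi=\Xi$. By (5.5), $V_n+T(\theta'h_nDe)\to0$. Hence

$$\limsup_n\|V_n\|\le c\int|\chi|\,d\nu.$$

Returning to (5.6), we now find $\|T(1_BM_\xi e)\|\le c\,\nu(B)^2$. Divide $B$ into $p$ parts of equal measure, add the estimates, and let $p\to\infty$. This gives $T(1_BM_\xi e)=0$ for all $B$ and $\xi$, and so

$$T(fDe)=0\qquad\forall f\in L^\infty(\Omega).\tag{5.8}$$

For $d=1$ this says that $\varphi'(b)=0$, a contradiction which proves ii).

**Step 3: the case $d\ge2$.** Now (5.8) holds at every $b\in C$, with the same matrix $D$. We may differentiate it with respect to $b$ in any direction $h$ in the span of $C-C$:

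$$T\big(\theta'hS(fDe)\big)+T\big(fDS(\theta'he)\big)=0.$$

Take $f=h=h_n$ and pass to the weak limit with (5.5). We obtain $T(\chi^2\theta'\theta^{-1}\Xi e)=0$. Sum over an orthonormal basis of vectors $\xi$, and approximate as in Step 2. This gives $T(fe)=0$ for all $f\in L^\infty(\Omega)$, so $\varphi'(b)=0$, again a contradiction. □

The exception in ii) does occur. If $\Omega=(0,1)$, $(au')'=0$, $u(0)=0$, $u(1)=1$ and $a=1/b$, then $u'=b/\int b$, which is Example 1. The reciprocal parametrization used in [3] is thus, up to affine changes, the only pointwise one which can give finite curvature, when $C$ contains the constants of $I$ and the rank is at least two. With $a$ itself as the unknown one then has $R=0$, even if $u$ has no stationary point.

Theorem 5.1 also covers observations for which the tangential cone condition holds: if $\theta(b)=b$ and $\mathcal O$ is the identity, (5.4) gives $A=-2S(hV)$, and hence (4.16). It does not concern discretized or regularized problems, where finite curvature remains available (see [1, Section 5] and [5]).
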